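# AN EXACT CONSTRAINT QUALIFICATION FOR THE SMOOTHING AND THE STABILITY OF SYMMETRIC CONE COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the feasible set of a mathematical program with symmetric cone complementarity constraints (SCMPCC), assumed nonempty and compact, is stable under smoothing and under $C^1$-small perturbations of its $C^2$ data. The answer is an explicit spectral condition on the multipliers, denoted by SCMPCC-MFC. For every symmetric cone it is equivalent to each of four properties: Lipschitz dependence of the feasible set on the smoothing parameter and the data; stability of its homotopy type; stability of the parity of its Euler characteristic among subanalytic perturbations; and the existence of some smoothing function whose constraints are uniformly regular. The condition follows from SCMPCC-LICQ and from Clarke's rank condition, and is strictly weaker than both already for $2\times2$ semidefinite matrices. For subanalytic data without inequality constraints, and under a dimension restriction, it also characterizes stability of the homeomorphism type.

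*2020 Mathematics Subject Classification.* Primary: 90C33, 90C31; Secondary: 17C20, 49J53.

*Key words and phrases.* Symmetric cone complementarity constraints, smoothing, constraint qualification, stability of the feasible set, Euler characteristic.

## 1. Introduction

We study the program

$$
\text{(SCMPCC)}\qquad
\begin{aligned}
\min_{z\in\mathbb R^n}\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& G(z)\in K,\quad H(z)\in K,\quad \langle G(z),H(z)\rangle=0 .
\end{aligned}
$$

Here $K$ is the cone of squares of an $m$-dimensional Euclidean Jordan algebra $\mathbb V$ with identity $e$. The objective $f$ and the data $\Gamma=(g,h,G,H):\mathbb R^n\to\mathbb R^q\times\mathbb R^p\times\mathbb V\times\mathbb V$ are of class $C^2$. The nonnegative orthant gives the classical MPCC, and second-order and semidefinite cones are further special cases.

The smoothing problem $P_\varepsilon$ replaces the last line of constraints by

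$$
\Phi_\varepsilon(z):=G(z)+H(z)-\sqrt{(G(z)-H(z))^2+\varepsilon^2e}=0 .
$$

Bouza and Still [4] estimated the distance between the original and the smoothed feasible sets of an MPCC, and Yan and Fukushima [23] studied smoothing over symmetric cones. Zhang, Zhang and Wu [24] obtained the rate $O(|\varepsilon|)$ for the feasible sets and optimal values of $P_\varepsilon$. They assumed a linear independence constraint qualification, SCMPCC-LICQ. Conditions of this kind are also used in the semidefinite case, see [7, 13].

For ordinary nonlinear programs the exact hypothesis is known. The Mangasarian–Fromovitz condition characterizes both Lipschitz stability (Robinson [21]) and topological stability (Guddat, Jongen and Rückmann [12]) of a compact feasible set. The closest work on complementarity constraints is that of Jongen, Rückmann and Shikhman [15]. For MPCC they introduced a condition MFC and proved local topological stability under a stronger version of it. They also showed that C-stationary points govern the topology of MPCC [14]. For general Lipschitz equations, surjectivity of all matrices in Clarke's generalized Jacobian yields continuous selections of solutions [1] and approximation by smooth submersions [17].

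What is the exact hypothesis for SCMPCC? It is neither SCMPCC-LICQ nor Clarke's condition. The C-stationarity condition of [7, 24] requires the biactive blocks $a,b$ of the multipliers to satisfy $\langle a,b\rangle\ge0$. We require instead that a certain operator $a\,\square\,b$ have only real nonnegative eigenvalues. For symmetric matrices, this replaces $\operatorname{tr}(AB)\ge0$ by the condition that all eigenvalues of $AB$ are real and nonnegative. SCMPCC-MFC states that there is no nonzero abnormal multiplier of this type.

Our main result, Theorem 4.5, holds for every symmetric cone and every nonempty compact feasible set. It shows that SCMPCC-MFC is equivalent to each of the following, where perturbations are small in the $C^1$ norm.

- The feasible set is a Lipschitz function of $\varepsilon$ and the data jointly.
- Smoothing and perturbation preserve its homotopy type.
- Its Euler characteristic has the same parity for all subanalytic perturbations.
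- Some smoothing function, of whatever form, gives uniformly regular constraints.

Thus the weak topological property in the third item already forces the rate $O(|\varepsilon|)$, and no smoothing is uniformly regular on a larger class of problems than $\Phi_\varepsilon$. Theorem 4.6 adds stability of the homeomorphism type to the list, for subanalytic data with $q=0$ and under a dimension restriction.

Several ideas are borrowed. The spectral condition extends the scaling points of Nesterov and Todd [20] to indefinite pairs, and we analyze it with the minimal vectors of Kempf and Ness [16]. Our local coordinates follow the stratification by inertia, used for semidefinite programs in [2]. The necessity proof integrates with respect to the Euler characteristic, in the manner of Schapira [22]. The passage to homeomorphisms follows the approach of [11, 19].

Section 2 collects background material. Section 3 introduces SCMPCC-MFC and identifies its multipliers with limits of normal vectors. Section 4 proves the stability theorems.

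We write $JF$ for the Jacobian, $A^*$ for the adjoint, $d(z,S)$ for the distance to a set and $\mathbb H$ for the Pompeiu–Hausdorff distance. The active index set is $I(z)=\{i\mid g_i(z)=0\}$.

## 2. Preliminaries

### 2.1. Background in topology

*Definable* means globally subanalytic. The definable sets form an o-minimal structure that contains the semialgebraic sets and the graphs of analytic maps restricted to compact balls [8].

**Lemma 2.1** ([9, Chapters 4 and 8]). *Each definable set $A$ has an Euler characteristic $\chi(A)\in\mathbb Z$ with the following properties.*

(a) *It is additive on disjoint unions, multiplicative on products and invariant under definable bijections, and $\chi(\mathbb R^k)=(-1)^k$.*

(b) *If every fiber of a definable map $A\to B$ has $\chi\equiv\nu\pmod 2$, then $\chi(A)\equiv\nu\chi(B)\pmod 2$.*

(c) *A compact definable set can be triangulated compatibly with finitely many definable subsets, and $\chi$ is its usual Euler characteristic.*

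If $\iota$ is a definable involution of $A$, then

$$
\chi(A)\equiv\chi(\{x\in A\mid \iota x=x\})\pmod 2. \tag{1}
$$

Indeed, $\iota$ exchanges the sets $\{x<\iota x\}$ and $\{x>\iota x\}$, where $<$ is the lexicographic order.

The next three results are needed only in Subsection 4.3. A map $F:M'\to M$ is an *$\eta$-equivalence* if it has a homotopy inverse such that the tracks of the homotopy in $M$, and the $F$-images of the tracks of the homotopy in $M'$, have diameter less than $\eta$.

**Theorem 2.2.**

(a) ([3], [11, Theorem 2.1]) *Let closed $d$-manifolds $M_k\subset\mathbb R^n$ converge to a compact set $M$ in Hausdorff distance. Suppose there are $C,r_0>0$ such that every ball of radius $r\le r_0$ in every $M_k$ is contractible in the concentric ball of radius $Cr$ in $M_k$. Then $M$ is a homology $d$-manifold.*

(b) (Edwards, Cannon, Freedman; see [6, Section 10.4]) *A compact polyhedral homology $d$-manifold is a topological manifold if $d\le3$, or if all its vertex links are simply connected.*

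(c) ([5]; for all dimensions see [19, Theorem 4.7]) *For each closed metric $d$-manifold $M$ there is $\eta>0$ such that every closed $d$-manifold admitting an $\eta$-equivalence to $M$ is homeomorphic to $M$.*

### 2.2. Euclidean Jordan algebras and the smoothing function

The algebraic facts below are standard, see [10, 18]. Let $L(x)y=x\circ y$ and $Q(x)=2L(x)^2-L(x^2)$. Let $x=\sum_i\lambda_ic_i$ be a spectral decomposition and $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$ its Peirce decomposition. On $\mathbb V_{ij}$, the operators $L(x)$ and $Q(x)$ act as $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$, respectively. We put $x_+=\Pi_K(x)$, $x_-=x_+-x$ and $|x|=x_++x_-$.

The commutators $[L(a),L(b)]$ are skew-adjoint derivations. If $[L(a),L(b)]=0$, then $a$ and $b$ have a common Jordan frame. The operator

$$
a\,\square\,b:=L(a\circ b)+[L(a),L(b)]
$$

has adjoint $b\,\square\,a$ and satisfies

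$$
[a\,\square\,b,\;x\,\square\,y]=((a\,\square\,b)x)\,\square\,y-x\,\square\,((b\,\square\,a)y). \tag{2}
$$

Let $\mathcal G$ be the group generated by the operators $Q(w)$, $w\in\operatorname{int}K$. It is closed under adjoints, preserves $\operatorname{int}K$ and contains $\exp L(x)$ for all $x$. For $T\in\mathcal G$, with $T^{-*}=(T^*)^{-1}$,

$$
T^*T=Q(T^*e),\qquad (Ta)\,\square\,(T^{-*}b)=T(a\,\square\,b)T^{-1}. \tag{3}
$$

Define

$$
\Psi_\varepsilon(x)=\sqrt{x^2+\varepsilon^2e},\qquad
\omega_\varepsilon(x)=\tfrac12\big(\Psi_\varepsilon(x)+x,\ \Psi_\varepsilon(x)-x\big),\qquad
\Omega_\varepsilon=\omega_\varepsilon(\mathbb V).
$$

Then $\Phi_\varepsilon(z)=0$ means $(G(z),H(z))\in\Omega_\varepsilon$, and $\Omega_0=\{(u,v)\in K\times K\mid\langle u,v\rangle=0\}$.

For $\varepsilon\ne0$ the map $\Psi_\varepsilon(x)$ is analytic in $(\varepsilon,x)$ and $\|\partial_\varepsilon\Psi_\varepsilon(x)\|\le\|e\|$. Its Jacobian $S=J\Psi_\varepsilon(x)=L(\Psi_\varepsilon(x))^{-1}L(x)$ is self-adjoint with $\|S\|\le1$. The normal space of $\Omega_\varepsilon$ at $(u,v)=\omega_\varepsilon(x)$ is

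$$
\begin{aligned}
N_\varepsilon(x)&=\{(\sigma-S\sigma,\ \sigma+S\sigma)\mid\sigma\in\mathbb V\}
=\{(a,b)\mid u\circ a=v\circ b\}\\
&=\{(a,Q(w)a)\mid a\in\mathbb V\},\qquad w=2u/|\varepsilon| .
\end{aligned}\tag{4}
$$

For the last equality, the eigenvalues of $u$ and $v$ satisfy $u_iv_i=\varepsilon^2/4$, so $(u_i+u_j)/(v_i+v_j)=w_iw_j$.

## 3. The spectral condition and SCMPCC-MFC

Let $\bar x=\sum_i\lambda_ic_i$, and let $\alpha,\beta,\gamma$ index its positive, zero and negative eigenvalues. Define the subalgebra $\mathbb V_\beta=\bigoplus_{i,j\in\beta,\,i\le j}\mathbb V_{ij}$, and similarly $\mathbb V_\alpha$ and $\mathbb V_\gamma$. Note that $\mathbb V_\beta=\ker L(|\bar x|)$. We denote its cone of squares by $K_\beta$, its complementarity set by $\Omega^\beta$, its orthogonal complement by $\mathbb V'$, and the projection of $\sigma$ onto it by $\sigma_\beta$.

**Definition 3.1.** Let $N(\bar x)$ be the set of pairs $(\sigma^G,\sigma^H)\in\mathbb V\times\mathbb V$ such that

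$$
\bar x_+\circ\sigma^G=\bar x_-\circ\sigma^H, \tag{5}
$$

$$
\text{all eigenvalues of }\ \sigma^G_\beta\,\square\,\sigma^H_\beta:\mathbb V_\beta\to\mathbb V_\beta\ \text{ are real and nonnegative.} \tag{6}
$$

**Definition 3.2.** Let $\bar z$ be feasible and $\bar x=G(\bar z)-H(\bar z)$. We say that *SCMPCC-MFC* holds at $\bar z$ if zero is the only vector $\xi=(\lambda,\mu,\sigma^G,\sigma^H)$ with

$$
J\Gamma(\bar z)^*\xi=0,\qquad \lambda\ge0,\qquad \langle\lambda,g(\bar z)\rangle=0 \tag{7}
$$

and $(\sigma^G,\sigma^H)\in N(\bar x)$.

In Peirce components, (5) is the linear system in the definition of SCMPCC-LICQ [24, Definition 3.3]. Hence SCMPCC-LICQ implies SCMPCC-MFC. The next lemma, which we apply in $\mathbb V_\beta$, explains (6).

**Lemma 3.3.** *For $a,b\in\mathbb V$, all eigenvalues of $a\,\square\,b$ are real and nonnegative if and only if $(a,b)$ is a limit of pairs $(a_k,Q(w_k)a_k)$ with $w_k\in\operatorname{int}K$.*

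*Proof.* By (3), $a\,\square\,Q(w)a$ is similar to $y\,\square\,y=L(y^2)$, where $y=Q(w^{1/2})a$. The operator $L(y^2)$ is positive semidefinite, and the spectral condition is closed. This proves the "if" part.

Conversely, let $(a_0,b_0)$ have least norm in the closure of $\{(Ta,T^{-*}b)\mid T\in\mathcal G\}$. By (3), $a_0\,\square\,b_0$ has the same characteristic polynomial as $a\,\square\,b$. Differentiating the squared norm along $\exp(tL(x))$ gives $\langle x,a_0^2-b_0^2\rangle=0$ for all $x$, so $a_0^2=b_0^2$. Therefore $(a_0\,\square\,b_0)b_0=a_0\circ b_0^2=a_0^3$, and likewise $(b_0\,\square\,a_0)a_0=b_0^3$. By (2),

$$
[a_0\,\square\,b_0,\ b_0\,\square\,a_0]=a_0^3\,\square\,a_0-b_0\,\square\,b_0^3=L(a_0^4)-L(b_0^4)=0 .
$$

So $a_0\,\square\,b_0$ is normal. Its spectrum is real, hence it is self-adjoint and $[L(a_0),L(b_0)]=0$. In a common Jordan frame, corresponding eigenvalues of $a_0$ and $b_0$ have equal squares. Their products are eigenvalues of $a_0\,\square\,b_0$, hence nonnegative. Thus $a_0=b_0$.

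We can now choose $T_k\in\mathcal G$ with $r_k:=T_ka-T_k^{-*}b\to0$. All singular values of $T_k+T_k^{-*}$ are at least $2$, so $s_k:=(T_k+T_k^{-*})^{-1}r_k\to0$. We have $T_k(a-s_k)=T_k^{-*}(b+s_k)$, that is, $b+s_k=Q(T_k^*e)(a-s_k)$. ∎

Next we straighten $\Omega_0$ near $\omega_0(\bar x)$. Let $M=L(\bar x_+)L(|\bar x|)^{-1}$ on $\mathbb V'$. Then (5) is equivalent to

$$
\langle\sigma^G,My\rangle+\langle\sigma^H,My-y\rangle=0\qquad\text{for all }y\in\mathbb V'. \tag{8}
$$

**Lemma 3.4.** *There is an analytic diffeomorphism $\Theta$ from a neighborhood of $0$ in $\mathbb V_\beta\times\mathbb V_\beta\times\mathbb V'\times\mathbb V'$ onto a neighborhood of $\Theta(0)=\omega_0(\bar x)$, under which $\Omega^\beta\times\mathbb V'\times\{0\}$ corresponds to $\Omega_0$. Moreover, if $(\sigma^G,\sigma^H)$ satisfies (5), then*

$$
\big\langle J\Theta(0)^*(\sigma^G,\sigma^H),\,(s,t,y,0)\big\rangle=\langle\sigma^G_\beta,s\rangle+\langle\sigma^H_\beta,t\rangle . \tag{9}
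$$

*Proof.* Suppose $i<j$ lie in different sets among $\alpha,\beta,\gamma$, and $y\in\mathbb V_{ij}$. Put $D_y=4[L(y),L(c_i)]/(\lambda_i-\lambda_j)$. The Peirce rules give $D_yc_i=-D_yc_j=y/(\lambda_i-\lambda_j)$, and $D_yc_l=0$ for $l\ne i,j$. Hence $D_y\bar x=y$ and $D_y\bar x_+=My$.

Extend $y\mapsto D_y$ linearly to $\mathbb V'$, with value zero on $\mathbb V_\alpha\oplus\mathbb V_\gamma$. Then $A_y=\exp D_y$ is an orthogonal automorphism of $\mathbb V$. Let $y_\alpha,y_\gamma$ be the components of $y$ in $\mathbb V_\alpha,\mathbb V_\gamma$, and set

$$
\Theta(s,t,y,y')=\big(A_y(\bar x_++y_\alpha+s)+y',\ A_y(\bar x_--y_\gamma+t)+y'\big).
$$

Its derivative at $0$ is

$$
(s,t,y,y')\mapsto(s+My+y',\ t+My-y+y').
$$

This map is invertible, and (9) follows from (8).

The map $(x,y)\mapsto A_y(\bar x+y_\alpha+y_\gamma+x)$ on $\mathbb V_\beta\times\mathbb V'$ has derivative $(x,y)\mapsto x+y$ at $0$, so it parametrizes a neighborhood of $\bar x$. For small $y$, the elements $\bar x_++y_\alpha$ and $\bar x_--y_\gamma$ lie in the cones of squares of $\mathbb V_\alpha$ and $\mathbb V_\gamma$. Therefore

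$$
\omega_0\big(A_y(\bar x+y_\alpha+y_\gamma+x)\big)=\Theta(x_+,x_-,y,0),
$$

which gives the stated correspondence after shrinking the neighborhoods. ∎

The following proposition shows that $N(\bar x)$ is exactly the set of limits of normals to $\Omega_\varepsilon$, and that every other smoothing has at least these limits.

**Proposition 3.5.**

(a) *If $0\ne\varepsilon_k\to0$ and $x^k\to\bar x$, then every limit of vectors in $N_{\varepsilon_k}(x^k)$ belongs to $N(\bar x)$.*

(b) *Let $\Psi^k:\mathbb V\to\mathbb V$ be any $C^2$ maps converging to $\Psi_0$ locally uniformly, and let $(\sigma^G,\sigma^H)\in N(\bar x)$. Along a subsequence there are $x^k\to\bar x$ and $\sigma^k\in\mathbb V$ such that, with $S_k=J\Psi^k(x^k)$,*

$$
(\sigma^k-S_k^*\sigma^k,\ \sigma^k+S_k^*\sigma^k)\to(\sigma^G,\sigma^H).
$$

*Proof.* (a) The second description in (4) gives (5) in the limit. By the preceding proof, after applying automorphisms that tend to the identity, we may assume $x^k\in\mathbb V_\alpha\oplus\mathbb V_\beta\oplus\mathbb V_\gamma$. The $\beta$-components of the normals then have the form $(a_k,Q(w_k)a_k)$ with $w_k\in\operatorname{int}K_\beta$. Lemma 3.3 gives (6).

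(b) The pairs for which the conclusion holds form a closed set, and (5) does not restrict the $\beta$-components. By Lemma 3.3 we may therefore assume $\sigma^H_\beta=Q(w)\sigma^G_\beta$ with $w\in\operatorname{int}K_\beta$. Put

$$
\varphi=\langle J\Theta(0)^*(\sigma^G,\sigma^H),\Theta^{-1}(\cdot)\rangle,\qquad
\omega^k(x)=\tfrac12(\Psi^k(x)+x,\Psi^k(x)-x).
$$

Then $\nabla\varphi(\omega_0(\bar x))=(\sigma^G,\sigma^H)$, and $\varphi_k:=\varphi\circ\omega^k$ converges to $\varphi_0:=\varphi\circ\omega_0$ uniformly near $\bar x$.

The map $x\mapsto(Q(w^{1/2})x_+^2,\ Q(w^{-1/2})x_-^2)$ is a homeomorphism of $\mathbb V_\beta$ onto $\Omega^\beta$. It turns the right side of (9) into $\langle Q(w^{1/2})\sigma^G_\beta,x^2\rangle$. By Lemma 3.4, there is thus a homeomorphism $\Lambda$ from a neighborhood of $0\in\mathbb V$ onto a neighborhood of $\bar x=\Lambda(0)$ such that $\varphi_0\circ\Lambda$ is a quadratic form. Split $\mathbb V=E_1\oplus E_2$ orthogonally so that this form is nonpositive on $E_1$ and nonnegative on $E_2$. Let $P_1$ be the projection onto $E_1$.

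We claim that $\nabla\varphi_k(x^k)\to0$ for some $x^k\to\bar x$, along a subsequence. Otherwise $\|\nabla\varphi_k\|\ge c>0$ on a fixed neighborhood of $\bar x$ for all large $k$. Let $B$ be a small closed ball about $0$ in $E_1$, and let $\eta_k$ be the time-$\tau$ flow of $-\nabla\varphi_k/\|\nabla\varphi_k\|$. It moves points of $\Lambda(B)$ by at most $\tau$ and lowers $\varphi_k$ by at least $c\tau$.

For a small $\tau>0$ independent of $k$, the map $x\mapsto x-P_1\Lambda^{-1}\eta_k\Lambda(x)$ sends $B$ into $B$. By Brouwer's theorem it has a fixed point $x$, and then $\Lambda^{-1}\eta_k\Lambda(x)\in E_2$. Consequently

$$
0\le\varphi_0(\eta_k\Lambda x)\le\varphi_0(\Lambda x)-c\tau+o(1)\le-c\tau+o(1),
$$

a contradiction. The claim follows.

Let $(a_k,b_k)=\nabla\varphi(\omega^k(x^k))$, which tends to $(\sigma^G,\sigma^H)$. The claim says that $S_k^*(a_k+b_k)+a_k-b_k\to0$. So $\sigma^k=(a_k+b_k)/2$ has the required property. ∎

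Apply (b) to mollifications of $\Psi_0=2\Pi_K-\mathrm{id}$. The cluster points of their Jacobians at points $x^k\to\bar x$ lie in Clarke's generalized Jacobian $\partial\Psi_0(\bar x)$. Hence every pair in $N(\bar x)$ satisfies

$$
\sigma^H=V(\sigma^G+\sigma^H)\quad\text{for some }V\in\partial\Pi_K(\bar x). \tag{10}
$$

By *Clarke's rank condition* we mean that (7) and (10) have only the zero solution. It therefore implies SCMPCC-MFC.

**Example 1.** For $K=\mathbb R^m_+$ we have $a\,\square\,b=\operatorname{diag}(a_ib_i)$. So (6) reads $\sigma^G_i\sigma^H_i\ge0$ for $i\in\beta$, and we recover the condition MFC of [15].

**Example 2.** For symmetric matrices, $(A\,\square\,B)Z=\frac12(ABZ+ZBA)$. The eigenvalues of this operator are $(\nu_i+\nu_j)/2$, $i\le j$, where the $\nu_i$ are the eigenvalues of $AB$. So (6) says that the product of the two biactive blocks has real nonnegative eigenvalues.

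**Example 3.** Let $z=(U,W)$ be a pair of symmetric $2\times2$ matrices, and let

$$
G=U,\quad H=W,\quad g=\|z\|^2-1,\quad h=\operatorname{tr}U+\langle B,W\rangle,\quad B=\begin{pmatrix}1&2\\2&1\end{pmatrix}.
$$

Equation (7) gives $(\sigma^G,\sigma^H)=-\mu(I,B)-2\lambda z$. By (5) this pair is orthogonal to the feasible point $z$, which forces $\lambda=0$. If the pair lies in $N(U-W)$, then Proposition 3.5(b), (4) and Lemma 3.3 show that $\mu^2B$ has no negative eigenvalue. Hence $\mu=0$, and SCMPCC-MFC holds at every feasible point.

On the other hand, average the limits of $J\Pi_K$ along $\operatorname{diag}(t,-t^2)$ and $\operatorname{diag}(-t^2,t)$ as $t\downarrow0$. The result is an operator $V\in\partial\Pi_K(0)$ that halves the diagonal entries and keeps the others. Since $V(I+B)=B$, both Clarke's rank condition and SCMPCC-LICQ fail at $z=0$.

## 4. Stability of the smoothing approximation

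Fix a closed ball $X\subset\mathbb R^n$, and let $\|\cdot\|_0$ and $\|\cdot\|_1$ be the $C^0$ and $C^1$ norms on $X$. All perturbed data $\tilde\Gamma=(\tilde g,\tilde h,\tilde G,\tilde H)$ are of class $C^2$, and $\tilde\Phi_\varepsilon$ is formed from them. We call $\tilde\Gamma$ *subanalytic* if its restriction to $X$ is definable, as is the case for polynomial and analytic data. Put

$$
\Sigma_\varepsilon=\mathbb R^q_-\times\{0\}\times\Omega_\varepsilon,\qquad
\mathcal F_\varepsilon(\tilde\Gamma)=\{z\in X\mid\tilde\Gamma(z)\in\Sigma_\varepsilon\},
$$

and write $\mathcal F_\varepsilon=\mathcal F_\varepsilon(\Gamma)$ and $\mathcal F=\mathcal F_0$.

**Assumption 4.1.** *The set $\mathcal F$ is nonempty and lies in the interior of $X$.*

If the feasible set of SCMPCC is nonempty and compact, any large ball will do. The assumption is in force throughout this section.

### 4.1. Convergence rate and homotopy type of $\mathcal F_\varepsilon$

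We first show that SCMPCC-MFC makes the smoothed constraints uniformly regular.

**Lemma 4.1.** *Let SCMPCC-MFC hold on a nonempty compact set $Z\subset\mathcal F$. There is $c>0$ such that*

$$
\|J\tilde g(z)^*\lambda+J\tilde h(z)^*\mu+J\tilde\Phi_\tau(z)^*\sigma\|\ge c\,\|(\lambda,\mu,\sigma)\| \tag{11}
$$

*for all $\mu$, $\sigma$ and $0<\tau\le c$, whenever*

$$
d(z,Z)\le c,\quad\|\tilde\Gamma-\Gamma\|_1\le c,\quad\lambda\ge0,\quad\lambda_i=0\ \text{ if }\ \tilde g_i(z)<-c. \tag{12}
$$

*Proof.* With $S=J\Psi_\tau(\tilde G(z)-\tilde H(z))$ we have

$$
J\tilde\Phi_\tau(z)^*\sigma=J\tilde G(z)^*(\sigma-S\sigma)+J\tilde H(z)^*(\sigma+S\sigma).
$$

Suppose the statement fails for a sequence $c\to0$, and normalize the multipliers. Since $\|S\|\le1$, a subsequence gives a point $\bar z\in Z$ and a solution $\xi$ of (7). By Proposition 3.5(a), $(\sigma^G,\sigma^H)\in N(\bar x)$. Finally $\xi\ne0$, because $\sigma^G+\sigma^H$ is twice the limit of $\sigma$. This contradicts SCMPCC-MFC. ∎

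The residual

$$
\rho(z)=\|\tilde g(z)_+\|+\|\tilde h(z)\|+\|\tilde\Phi_\varepsilon(z)\|
$$

is Lipschitz in $z\in X$, in $\varepsilon$, and in $\tilde\Gamma$ with respect to $\|\cdot\|_0$. The constants are uniform for $\tilde\Gamma$ near $\Gamma$.

**Lemma 4.2.** *Under the hypothesis of Lemma 4.1 there are $\delta,C>0$ with the following property. If $|\varepsilon|\le\delta$ and $\|\tilde\Gamma-\Gamma\|_1\le\delta$, there is a continuous map*

$$
R:\{z\mid d(z,Z)<\delta\}\to\mathcal F_\varepsilon(\tilde\Gamma)\qquad\text{with}\qquad\|R(z)-z\|\le C\rho(z).
$$

*In particular, $R$ fixes the points of $\mathcal F_\varepsilon(\tilde\Gamma)$ in its domain.*

*Proof.* We may assume that $\varepsilon\ge0$ and that the $c$-neighborhood of $Z$ lies in $X$. On $O=\{(z,\tau)\mid d(z,Z)<c,\ 0<\tau<c\}$, let $D$ be the Jacobian of $(\tilde h,\tilde\Phi_\tau)$ in $z$. By (11), $D$ is onto, and $D^\dagger=D^*(DD^*)^{-1}$ is of class $C^1$ with norm at most $1/c$.

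There is a $C^1$ vector field $v$ on $O$ such that

$$
Dv=0,\qquad\|v\|\le2\sqrt q/c,\qquad\langle\nabla\tilde g_i,v\rangle\le-1\ \text{ if }\ \tilde g_i(z)\ge-c .
$$

To see this, fix a point of $O$. If no index satisfies $\tilde g_i(z)\ge-c$, take $v=0$ nearby. Otherwise, project the gradients with these indices onto $\ker D$. By (11), their convex hull has distance at least $c/\sqrt q$ from $0$. Separation gives a vector as required at this point, with $-2$ in place of $-1$. Its projections onto $\ker D$ work at nearby points, and a partition of unity combines the local choices.

Let $d(z_0,Z)<\delta$ and $\rho=\rho(z_0)$. If $\rho=0$, put $R(z_0)=z_0$. Otherwise let $\tau(t)=\varepsilon+(1-t)\rho$, and solve

$$
\dot z=D^\dagger\Big(-\tilde h(z_0),\ \rho\,\partial_\tau\tilde\Phi_\tau(z)-\tilde\Phi_{\tau(0)}(z_0)\Big)+C_2\,\rho\,v,\qquad z(0)=z_0,
$$

where the right side is evaluated at $(z(t),\tau(t))$. The first term has norm at most $C_1\rho$, with $C_1=(1+2\|e\|)/c$. We take $C_2=1+C_1C_3$, where $C_3$ is a uniform bound for the norms $\|\nabla\tilde g_i\|$.

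The speed is then at most $C\rho$ for a uniform constant $C$. Since $\rho=O(\delta)$, for small $\delta$ the solution stays in $O$ and exists on $[0,1)$. By construction,

$$
\tilde h(z(t))=(1-t)\tilde h(z_0),\qquad\tilde\Phi_{\tau(t)}(z(t))=(1-t)\tilde\Phi_{\tau(0)}(z_0).
$$

Also $\frac{d}{dt}\tilde g_i(z(t))\le-\rho$ whenever $\tilde g_i(z(t))\ge-c$. As $\tilde g_i(z_0)\le\rho$, this gives $\tilde g_i(z(t))\le(1-t)\rho$. Hence $R(z_0):=\lim_{t\uparrow1}z(t)$ belongs to $\mathcal F_\varepsilon(\tilde\Gamma)$, and $\|R(z_0)-z_0\|\le C\rho$.

On $\{\rho>0\}$, the point $z(t)$ depends continuously on $z_0$ and converges uniformly as $t\uparrow1$. So $R$ is continuous there. At the zeros of $\rho$, continuity follows from the displacement bound. ∎

**Theorem 4.3.** *Let SCMPCC-MFC hold on $\mathcal F$. There are $\delta_0,L>0$ such that, for $|\varepsilon_j|\le\delta_0$ and $\|\Gamma_j-\Gamma\|_1\le\delta_0$, $j=1,2$, the sets $\mathcal F_{\varepsilon_j}(\Gamma_j)$ are nonempty and*

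$$
\mathbb H\big(\mathcal F_{\varepsilon_1}(\Gamma_1),\mathcal F_{\varepsilon_2}(\Gamma_2)\big)\le L\Delta,\qquad
\Delta:=|\varepsilon_1-\varepsilon_2|+\|\Gamma_1-\Gamma_2\|_0. \tag{13}
$$

*Moreover, they are homotopy equivalent by maps and homotopies that move points by at most $L\Delta$.*

*Proof.* Put $A_j=\mathcal F_{\varepsilon_j}(\Gamma_j)$, and let $R_j$ be the maps of Lemma 4.2 for $Z=\mathcal F$. Their existence shows that $A_j\ne\emptyset$. By compactness of $X$, both sets lie within $\delta/2$ of $\mathcal F$ when $\delta_0$ is small.

On either set, the residual of the other system is $O(\Delta)$. So $R_1|_{A_2}$ and $R_2|_{A_1}$ move points by $O(\Delta)$, which proves (13). For small $\delta_0$, the formula

$$
(t,z)\mapsto R_2\big((1-t)z+tR_2R_1z\big)
$$

defines a homotopy in $A_2$ from the identity to $R_2R_1$. It moves points by $O(\Delta)$, because the residual is Lipschitz in $z$. The same argument applies with the indices exchanged. ∎

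### 4.2. Necessity of SCMPCC-MFC

We now show that one abnormal multiplier can be converted into a change in the global topology of the unsmoothed feasible set. The reason is a hidden symmetry: after a small change, the multiplier is invariant under an involution that exchanges the two complementary variables.

**Theorem 4.4.** *Suppose that SCMPCC-MFC fails at $\bar z\in\mathcal F$. Then every $\|\cdot\|_1$-neighborhood of $\Gamma$ contains subanalytic data $\Gamma_1,\Gamma_2$ such that $\chi(\mathcal F_0(\Gamma_1))$ is even and $\chi(\mathcal F_0(\Gamma_2))$ is odd.*

*Proof.* *Step 1: a conic model.* Translate so that $\bar z=0$, and put $I=I(\bar z)$. Combine $\Theta$ with a translation of the $g$-coordinates. This gives a local analytic diffeomorphism $\hat\Theta$ with $\hat\Theta(0)=\Gamma(0)$, under which $\Sigma_0$ corresponds to the semialgebraic cone

$$
\mathcal C=\mathbb R^I_-\times\Omega^\beta\times\mathbb R^k\times\{0\}.
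$$

The factor $\mathbb R^k$ collects $\mathbb V'$ and the inactive $g$-coordinates. We write points of $\mathcal C$ as $\zeta=(\zeta_I,s,t,\zeta',0)$.

Let $A$ be the Jacobian of $\hat\Theta^{-1}\circ\Gamma$ at $0$. Let $\xi$ be the image under $J\hat\Theta(0)^*$ of a nonzero multiplier that violates SCMPCC-MFC. Then $\xi\neq0$ and $A^*\xi=0$. By (9),

$$
\langle\xi,\zeta\rangle=\langle\lambda_I,\zeta_I\rangle+\langle\sigma^G_\beta,s\rangle+\langle\sigma^H_\beta,t\rangle\qquad(\zeta\in\mathcal C).
$$

By Lemma 3.3, arbitrarily close to $\xi$ there is $\xi'\ne0$ such that

$$
\langle\xi',\zeta\rangle=\langle\lambda',\zeta_I\rangle+\langle a,s\rangle+\langle Q(w)a,t\rangle\qquad(\zeta\in\mathcal C), \tag{14}
$$

where all entries of $\lambda'$ are positive, $a\in\mathbb V_\beta$ and $w\in\operatorname{int}K_\beta$. Let $A'$ be $A$ followed by the orthogonal projection onto $(\xi')^\perp$. Then $A'^*\xi'=0$, and $A'\to A$ as $\xi'\to\xi$.

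*Step 2: parity of two slices.* For $\tau\in\{0,1\}$ let $\mathcal C_\tau=\{\zeta\in\mathcal C\mid\langle\xi',\zeta\rangle=\tau\}$. The map

$$
(s,t)\mapsto(Q(w)t,\ Q(w)^{-1}s)
$$

is an involution of $\Omega^\beta$ that preserves (14). At a fixed point, $0=\langle s,t\rangle=\langle Q(w)t,t\rangle$, so $s=t=0$. The fixed set of the induced involution of $\mathcal C_\tau$ is therefore a copy of

$$
\{\zeta_I\le0\mid\langle\lambda',\zeta_I\rangle=\tau\}\times\mathbb R^k .
$$

This is $\mathbb R^k$ for $\tau=0$ and is empty for $\tau=1$. By (1),

$$
\chi(\mathcal C_0)\ \text{is odd and}\ \chi(\mathcal C_1)\ \text{is even}. \tag{15}
$$

*Step 3: the affine systems.* For $u$ in the ambient space of $\mathcal C$, let $Y_u=\{y\in\mathbb R^n\mid A'y+u\in\mathcal C\}$. Suppose that $\chi(Y_u)\equiv\nu\pmod2$ for all $u$, and consider

$$
E_\tau=\{(y,u)\mid\langle\xi',u\rangle=\tau,\ y\in Y_u\}.
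$$

Projecting to the hyperplane $\langle\xi',u\rangle=\tau$ and using Lemma 2.1(b), we get $\chi(E_\tau)\equiv\nu$. Since $A'^*\xi'=0$, the map $(y,u)\mapsto(y,A'y+u)$ is a bijection of $E_\tau$ onto $\mathbb R^n\times\mathcal C_\tau$. So $\chi(\mathcal C_0)\equiv\nu\equiv\chi(\mathcal C_1)$, contrary to (15).

Thus $\chi(Y_u)$ takes both parities. Since $Y_{\kappa u}=\kappa Y_u$ for $\kappa>0$, both occur for arbitrarily small $u$.

*Step 4: inserting $Y_u$ into the feasible set.* Approximate $\Gamma$ in $\|\cdot\|_1$ by a polynomial map. After an affine correction, which is small when $\xi'$ is close to $\xi$, this map has the same value and Jacobian at $0$ as $z\mapsto\hat\Theta(A'z)$. Join the two maps by a semialgebraic $C^2$ cutoff on $2r\le\|z\|\le3r$. This changes the polynomial map by $O(r)$ in $\|\cdot\|_1$. We obtain subanalytic data $\Gamma^0$, as close to $\Gamma$ as we wish, with $\Gamma^0(z)=\hat\Theta(A'z)$ for $\|z\|\le2r$.

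On the open ball $B=\{\|z\|<r\}\subset X$, put $\theta(z)=(1-\|z\|^2/r^2)^3$. For small $u$ define

$$
\Gamma^u(z)=\hat\Theta(A'z+\theta(z)u)\ \text{ on }B,\qquad\Gamma^u=\Gamma^0\ \text{ outside }B .
$$

These data are $C^2$ and subanalytic, and $\|\Gamma^u-\Gamma^0\|_1\to0$ as $u\to0$. The map $z\mapsto z/\theta(z)$ is a semialgebraic bijection of $B$ onto $\mathbb R^n$. As $\mathcal C$ is a cone, it sends $\mathcal F_0(\Gamma^u)\cap B$ onto $Y_u$. Hence

$$
\chi(\mathcal F_0(\Gamma^u))=\chi(\mathcal F_0(\Gamma^0)\setminus B)+\chi(Y_u),
$$

and Step 3 finishes the proof. ∎

We can now state the main result.

**Theorem 4.5.** *Under Assumption 4.1, the following statements are equivalent.*

(a) *SCMPCC-MFC holds at every point of $\mathcal F$.*

(b) *There are $\delta_0,L>0$ such that the sets in (13) are nonempty and satisfy (13) whenever $|\varepsilon_j|\le\delta_0$ and $\|\Gamma_j-\Gamma\|_1\le\delta_0$.*

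(c) *The set $\mathcal F_\varepsilon(\tilde\Gamma)$ is homotopy equivalent to $\mathcal F$ whenever $|\varepsilon|$ and $\|\tilde\Gamma-\Gamma\|_1$ are small enough, including $\varepsilon=0$.*

(d) *The number $\chi(\mathcal F_0(\tilde\Gamma))$ has the same parity for all subanalytic $\tilde\Gamma$ in some $\|\cdot\|_1$-neighborhood of $\Gamma$.*

(e) *There are $c>0$ and $C^2$ maps $\Psi^k:\mathbb V\to\mathbb V$, converging to $\Psi_0$ locally uniformly, with the following property. For every $k$, inequality (11) holds with $\tilde G+\tilde H-\Psi^k(\tilde G-\tilde H)$ in place of $\tilde\Phi_\tau$, under conditions (12) with $Z=\mathcal F$.*

*Proof.* Theorem 4.3 shows that (a) implies (b) and (c). Lemma 4.1 shows that (a) implies (e), with $\Psi^k=\Psi_{c/k}$. The Euler characteristic of a compact polyhedron is a homotopy invariant, so (c) implies (d). By Theorem 4.4, (d) implies (a).

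It remains to show that (b) and (e) fail when (a) does. Let $\xi=(\lambda,\mu,\sigma^G,\sigma^H)\ne0$ violate SCMPCC-MFC at $\bar z$.

Suppose (e) holds, and take $x^k,\sigma^k$ from Proposition 3.5(b). Replace $G$ by $G+x^k-\bar x$, and evaluate the inequality in (e) at $\bar z$ with multiplier $(\lambda,\mu,\sigma^k)$. The left side tends to $\|J\Gamma(\bar z)^*\xi\|=0$. Hence $\lambda=0$, $\mu=0$ and $\sigma^G+\sigma^H=0$. By (10), $\xi=0$, a contradiction.

Suppose (b) holds. Proposition 3.5(b), applied to $\Psi_{1/k}$, gives $\varepsilon_k\downarrow0$, points $\pi^k=(g(\bar z),0,\omega_{\varepsilon_k}(x^k))\to\Gamma(\bar z)$, and vectors $\xi^k\to\xi$ with

$$
\langle\xi^k,\pi-\pi^k\rangle\le o(\|\pi-\pi^k\|)\qquad(\pi\in\Sigma_{\varepsilon_k}).
$$

Fix a large $k$ and put $\Gamma^k=\Gamma+\pi^k-\Gamma(\bar z)$, so that $\bar z\in\mathcal F_{\varepsilon_k}(\Gamma^k)$. For small $t>0$, (b) gives $z_t\in\mathcal F_{\varepsilon_k}(\Gamma^k+t\xi^k)$ with $\|z_t-\bar z\|\le Lt\|\xi^k\|$. Taking $\pi=\Gamma^k(z_t)+t\xi^k$, we obtain

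$$
t\|\xi^k\|^2+\langle J\Gamma(\bar z)^*\xi^k,z_t-\bar z\rangle\le o(t).
$$

Therefore $\|\xi^k\|\le L\|J\Gamma(\bar z)^*\xi^k\|$. Letting $k\to\infty$ gives $\xi=0$, again a contradiction. ∎

### 4.3. Homeomorphism type of $\mathcal F_\varepsilon$

By Theorem 4.4, SCMPCC-MFC is always necessary for stability of the homeomorphism type. We prove sufficiency under additional hypotheses. Put $d=n-p-m$.

**Theorem 4.6.** *Let Assumption 4.1 hold, let $q=0$, and let $\Gamma$ be subanalytic. Suppose that $d\le3$, or that $d>\dim\mathbb V_\beta$ at every point of $\mathcal F$ (for instance, $d>m$). Then SCMPCC-MFC holds on $\mathcal F$ if and only if $\mathcal F_0(\tilde\Gamma)$ is homeomorphic to $\mathcal F$ for all subanalytic $\tilde\Gamma$ with $\|\tilde\Gamma-\Gamma\|_1$ small enough. In that case $\mathcal F$ is a closed topological $d$-manifold, homeomorphic to $\mathcal F_\varepsilon$ for all small $|\varepsilon|$.*

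*Proof.* The "if" part follows from Theorem 4.4. Assume SCMPCC-MFC.

By Lemma 4.1, the sets $\mathcal F_\varepsilon(\tilde\Gamma)$ with small $\varepsilon>0$ and $\tilde\Gamma$ near $\Gamma$ are closed $d$-manifolds. Ehresmann's theorem, applied along segments in $(\varepsilon,\tilde\Gamma)$, shows that they are all homeomorphic.

The hypotheses pass to nearby subanalytic data, since condition (b) of Theorem 4.5 is open and $\dim\ker L(|x|)$ is upper semicontinuous. So it suffices to show that $\mathcal F$ is homeomorphic to $\mathcal F_\varepsilon$ for small $\varepsilon>0$. By Theorems 4.3 and 2.2(c), it is enough to show that $\mathcal F$ is a closed $d$-manifold.

Composing straight-line contractions with the maps of Lemma 4.2 verifies the hypothesis of Theorem 2.2(a) for the sets $\mathcal F_\varepsilon$. So $\mathcal F$ is a homology $d$-manifold, and it is a polyhedron by Lemma 2.1(c). In view of Theorem 2.2(b), we may assume $d\ge4$ and must prove that the link $\mathcal L$ of each $\bar z\in\mathcal F$ is simply connected.

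The subspace $E=\{(0,My,My-y)\mid y\in\mathbb V'\}$ of $\mathbb R^p\times\mathbb V\times\mathbb V$ has codimension $p+m+\dim\mathbb V_\beta<n$. Choose $v\ne0$ with $J\Gamma(\bar z)v\in E$, and put $\ell(z)=\langle v,z-\bar z\rangle$. SCMPCC-MFC still holds at $\bar z$ after we add the constraint $-\ell\le0$. Indeed, pairing (7) with $v$ and using (8) shows that the new multiplier vanishes. For small $\tau\ge0$, Lemma 4.2 with $Z=\{\bar z\}$ now gives maps $R_\tau$ from a fixed neighborhood of $\bar z$ into $\mathcal F\cap\{\ell\ge\tau\}$, with a uniform displacement constant.

Triangulate $\mathcal F$ so that $\bar z$ is a vertex and $\mathcal F^\pm=\mathcal F\cap\{\pm\ell\ge0\}$ are subcomplexes. Let $\mathcal L^\pm$ be the links of $\bar z$ in $\mathcal F^\pm$. The points $R_\tau\bar z$ show that $\mathcal L^+\ne\emptyset$. Shrink $\mathcal L^+$ conically to a copy $A$ within a small distance $r$ of $\bar z$, and take $\tau>0$ much smaller than $d(\bar z,A)$. Perform in succession the homotopies

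$$
R_0\big((1-t)z+tR_\tau z\big),\qquad R_\tau\big((1-t)R_\tau z+t\bar z\big)\qquad(z\in A).
$$

They contract $A$ in $\mathcal F^+$ within distance $O(r)$ of $\bar z$. Both avoid $\bar z$: the first moves points by $O(\tau)$, and the second stays in $\{\ell\ge\tau\}$. The inclusion of $A$ into the punctured star of $\bar z$ in $\mathcal F^+$ is thus null-homotopic. It is also a homotopy equivalence, so $\mathcal L^+$ is contractible. The same holds for $\mathcal L^-$.

Consequently $\mathcal L=\mathcal L^+\cup\mathcal L^-$ is homotopy equivalent to a suspension, and its fundamental group is free. Since $\mathcal L$ has the homology of $S^{d-1}$ with $d\ge4$, it is connected and this group is trivial. ∎

### 4.4. Optimal values and stationary points

The remaining convergence results of [24] also hold with SCMPCC-MFC in place of SCMPCC-LICQ. Let $\kappa(\varepsilon)$ and $\mathcal S(\varepsilon)$ be the minimum value and the set of minimizers of $f$ on $\mathcal F_\varepsilon$.

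**Corollary 4.7.**

(a) *If SCMPCC-MFC holds on $\mathcal F$, then $\kappa$ is Lipschitz near $0$ and $\mathcal S$ is outer semicontinuous at $0$.*

(b) *Let $z^k\to\bar z\in\mathcal F$ be KKT points of $P_{\varepsilon_k}$, where $0\ne\varepsilon_k\to0$, and let SCMPCC-MFC hold at $\bar z$. Then their multipliers are bounded, and there is $\xi=(\lambda,\mu,\sigma^G,\sigma^H)$ with*

$$
\nabla f(\bar z)+J\Gamma(\bar z)^*\xi=0,\quad\lambda\ge0,\quad\langle\lambda,g(\bar z)\rangle=0,\quad(\sigma^G,\sigma^H)\in N(\bar x).
$$

*In particular, $\bar z$ is C-stationary in the sense of [24].*

*Proof.* (a) The first assertion follows from (13), since $f$ is Lipschitz on $X$. A limit of minimizers as $\varepsilon\to0$ is feasible and has value $\kappa(0)$, which gives the second.

(b) By (11) with $Z=\{\bar z\}$, the multipliers have norm at most $\|\nabla f(z^k)\|/c$ for large $k$. Pass to a convergent subsequence and apply Proposition 3.5(a). C-stationarity follows from (10). ∎

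## 5. Conclusion

For a nonempty compact feasible set and any symmetric cone, SCMPCC-MFC is necessary and sufficient for Lipschitz stability and for homotopy stability under smoothing and $C^1$-small perturbations. When it fails, no choice of smoothing function restores uniform regularity, and arbitrarily small perturbations produce Euler characteristics of both parities.

For the homeomorphism type, necessity is proved in general, but sufficiency only under the hypotheses of Theorem 4.6. Even for subanalytic data with $q=0$, we do not know whether SCMPCC-MFC forces $\mathcal F$ to be a manifold at points where $4\le d\le\dim\mathbb V_\beta$.
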